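# How Many Layers Does a Layered Least Squares Step Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many layers a layered least squares interior point method needs, for methods that start near the central path and keep each predictor segment in a neighborhood of it. Let the constraint matrix be $m\times n$ and put $r=\min\{m,n-m\}$. Suppose that, as usual, the primal and dual directions come from a common ordered partition. Then exactly two layers are needed for an iteration bound free of the dual objective function, and exactly $\lceil r/2\rceil+1$ for a bound depending only on the matrix. For $r\ge2$, no number of layers gives a bound depending only on $n$.

If the two directions may use different partitions, two layers suffice for all three purposes. We give such a variant of the Mizuno-Todd-Ye algorithm, whose iteration count is within a factor $O(\log n)$ of the least number of segments needed to traverse the 2-norm neighborhood. Its objective-function-free complexity is $O(n\log n\log(nK))$, where $K$ is the ratio of the largest to the smallest positive slack at the dual vertices.

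**Keywords:** Linear programming, Interior point method, Layered least squares step, Iteration complexity, Straight line complexity.

**AMS Mathematical Subject Classification:** 90C05, 90C51

## 1 Introduction

This paper concerns the number of layers used by layered least squares (LLS) algorithms. We work with the linear program (LP)

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

and its dual

$$\max\ b^Ty\quad\text{subject to}\quad A^Ty+s=c,\ s\ge0, \tag{2}$$

where $A\in\Re^{m\times n}$. We write $r=\min\{m,n-m\}$.

Vavasis and Ye [13] introduced the LLS step and obtained an iteration bound depending only on $A$. Their algorithm and its successors [2, 9, 11] divide the variables into as many as $n$ layers and solve a least squares problem for each. Kitahara and Tsuchiya [7] looked for something simpler. They obtained a bound independent of the dual objective $b$ with two layers when the dual feasible region is bounded, and with three in general.

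Later work obtained stronger guarantees from other kinds of steps. Allamigeon et al. [1] replaced coordinate layers by approximate singular subspaces and proved a bound depending only on $n$. Dadush, Ma, Natura and Végh [3] showed that the trust region method of [8] is optimal up to a constant factor in the 2-norm neighborhood.

We ask how many layers each kind of bound requires. We know of no earlier lower bound, apart from the familiar failure of one layer to terminate. The answer depends on a convention shared by [2, 7, 9, 11, 13]: the primal and dual directions use a *common* partition. We call a direction *split* if its two partitions may differ. For methods whose predictor segments stay near the central path, the least numbers of layers are as follows.

| The bound may depend on | Common partition | Split partitions |
|---|---|---|
| $A$ and $c$ | $2$ | $2$ |
| $A$ only | $\lceil r/2\rceil+1$ | $2$ |
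| $n$ only | impossible if $r\ge2$ | $2$ |

The lower bounds hold for every rule of choosing the partition. In particular, two split layers can do what no number of common layers can, already with four variables.

Our split algorithm is within a factor $O(\log n)$ of optimal in the 2-norm neighborhood. This falls short of the constant factor in [3], but it is achieved by an affine scaling step in which some coordinates are required to reach zero.

We also improve the objective-function-free complexity itself. The bound stated in [7] is $O(n^{3.5}\log(\bar\chi^*_A+n)+n^2\log\zeta_{(A,c)})$, with condition numbers recalled in Section 2.2. In terms of the vertex slack ratio $K\le2\bar\chi_A\zeta_{(A,c)}$, one can derive $O(n^{1.5}\log(nK))$ from [1, Theorem 1.4]. We prove $O(n\log n\log(nK))$ without assuming boundedness, and the exponent of $n$ cannot be lowered for methods in this neighborhood.

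Section 2 describes the algorithms and states the results. Section 3 proves the lower bounds. Section 4 studies nearly straight parts of the central path, and Section 5 analyzes the algorithms. Section 6 concludes, and the Appendix proves a lemma on subset selection.

## 2 Linear programming and layered predictor-corrector algorithms

### 2.1 Assumptions, the central path and its neighborhood

Products, quotients and logarithms of vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the 2-norm. Constants in $O(\cdot)$ are absolute unless stated otherwise. We assume throughout:

**A.1** $A$ has rank $m$, and $1\le m<n$.

**A.2** Both (1) and (2) have strictly feasible solutions.

The *gap* of a feasible point $w=(x,y,s)$ is $\mu(w)=x^Ts/n$. It is affine along every feasible segment. The central point $w(\nu)$ is the feasible point with $x(\nu)s(\nu)=\nu e$, and $w(0)$ is its optimal limit. Let

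$$\mathcal N(\theta)=\{w\text{ feasible}:\ \|xs-\mu(w)e\|\le\theta\mu(w)\}.$$

For $a>0$ put $\Psi(a)=\sum_i(a_i-1-\log a_i)$. Elementary calculus gives

$$\Psi(a)\le\|a-e\|^2\ \text{ if } a\ge e/2,\qquad \|\log a\|^2\le3\Psi(a)\ \text{ if }\Psi(a)\le1/4. \tag{3}$$

**Proposition 2.1** *If $w\in\mathcal N(\theta)$ has gap $\mu>0$ and $\theta\le1/2$, then*
$$\|\log(x/x(\mu))\|^2+\|\log(s/s(\mu))\|^2\le3\theta^2 .$$

**Proof.** Put $a=x/x(\mu)$ and $a'=s/s(\mu)$. Orthogonality of $x-x(\mu)$ and $s-s(\mu)$ gives $e^T(a+a')=2n$. Hence $\Psi(a)+\Psi(a')=\Psi(xs/\mu)\le\theta^2$, and (3) applies. ∎

### 2.2 Condition numbers

Let $\bar\chi_A=\sup\|A^T(ADA^T)^{-1}AD\|$ and $\bar\chi_A^*=\inf\bar\chi_{AD}$, where $D$ ranges over positive diagonal matrices. It is known that $\|A_G^{-1}A\|\le\bar\chi_A$ for every basis $G$ [13].

Statements involving $K$ use one more assumption.

**A.3** $c\notin\operatorname{Im}A^T$.

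If A.3 fails, every primal feasible point is optimal. Under A.3, let $s_{\min}$ and $s_{\max}$ be the smallest positive and the largest component of $s$ over all vertices of (2), and set

$$K=s_{\max}/s_{\min}.$$

This ratio does not depend on $b$. Kitahara and Mizuno [5] used it to analyze the simplex method.

The number $\zeta_{(A,c)}$ of [7] is $\|c\|$ divided by the least positive value of $\min_y\|c_I-A_I^Ty\|$ over index sets $I$. A vertex with basis $G$ has $s=c-(A_G^{-1}A)^Tc_G$, so $\|s\|\le2\bar\chi_A\|c\|$. If $s_i>0$, the value for $I=G\cup\{i\}$ lies in $(0,s_i]$. Thus $K\le2\bar\chi_A\zeta_{(A,c)}$.

The *range* of a segment is the interval of gaps of its points. For $\mu_0>\eta\ge0$, let $T=T(\mu_0,\eta)$ be the least number of segments in $\mathcal N(1/2)$ whose ranges cover $[\eta,\mu_0]$. Every method moving along segments in $\mathcal N(1/2)$ needs at least $T$ steps to reduce the gap from $\mu_0$ to $\eta$. The iteration bounds of two such methods, [2] and [1, Theorem 1.6], give

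$$T=O\big(n^{2.5}\log n\,\log(\bar\chi^*_A+n)\big),\qquad T=O(2^nn^{1.5}\log n). \tag{4}$$

### 2.3 Predictor and corrector steps

At a feasible point with $xs>0$ and gap $\mu$, put

$$\delta=(s/x)^{1/2},\qquad \xi=(xs/\mu)^{1/2},\qquad W=\{\delta u: Au=0\},$$

and let $P$ be the orthogonal projection onto $W$. We describe a direction $\Delta w$ that preserves the equality constraints by its *residuals*

$$p=\frac{\delta(x+\Delta x)}{\sqrt\mu}\in\xi+W,\qquad q=\frac{\delta^{-1}(s+\Delta s)}{\sqrt\mu}\in\xi+W^\perp .$$

The affine scaling (AS) direction has residuals $p^a=(I-P)\xi$ and $q^a=P\xi$. The *AS bipartition* [7, 12] consists of $B=\{i:|q_i^a|\le|p_i^a|\}$ and its complement $N$.

We fix $\beta=1/100$. A corrector step keeps the gap and maps a point of $\mathcal N(\theta)$ with positive gap into $\mathcal N(\theta^2/(\sqrt8(1-\theta)))$, for $\theta\le1/2$ [10]. In particular, it maps $\mathcal N(2\beta)$ into $\mathcal N(2\beta^2)$. A step size $\alpha\in[0,1]$ is *admissible* if the segment from $w$ to $w+\alpha\Delta w$ lies in $\mathcal N(2\beta)$.

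**Proposition 2.2** *Let $w\in\mathcal N(2\beta^2)$ and $\|p+q-\xi\|\le\beta/2$. Every $\alpha\in[0,1]$ with $\alpha^2\|pq\|\le\beta(1-\alpha)$ is admissible. Some admissible step has gap at most $2\|pq\|\mu/\beta$.*

**Proof.** For $\alpha<1$ we have

$$\frac{(x+\alpha\Delta x)(s+\alpha\Delta s)}{(1-\alpha)\mu}=\xi^2+\alpha\xi(p+q-\xi)+\frac{\alpha^2pq}{1-\alpha}.$$

Under the stated condition, the right side is within $1.6\beta$ of $e$, both for $\alpha$ and for every smaller step. Positivity follows by continuity. Since $1.6\beta/(1-1.6\beta)\le2\beta$, the step is admissible, and its gap is at most $2(1-\alpha)\mu$. The case $\alpha=1$ follows by taking a limit. For the last claim take $1-\alpha=\min\{1,\|pq\|/\beta\}$. ∎

### 2.4 Layered directions

Let $(J_1,\dots,J_k)$ be an ordered partition of the indices, and write $\ell(i)=l$ for $i\in J_l$.

- The *primal LLS residual* minimizes $(\|p_{J_k}\|,\dots,\|p_{J_1}\|)$ lexicographically over $\xi+W$.
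- The *dual LLS residual* minimizes $(\|q_{J_1}\|,\dots,\|q_{J_k}\|)$ lexicographically over $\xi+W^\perp$.

A common direction uses one partition for both residuals. A split direction uses one partition for each. The AS direction has one layer, and the finite termination direction of [7] is the common direction for $(B,N)$.

We recall some standard facts. Define

$$W_l=\{u_{J_l}:u\in W,\ u_i=0\text{ if }\ell(i)>l\},\qquad W_0=W_1\times\dots\times W_k .$$

Then $W_l^\perp=\{v_{J_l}:v\in W^\perp,\ v_i=0\text{ if }\ell(i)<l\}$, and $\Re^n=W\oplus W_0^\perp$. Let $\Theta$ be the projection onto $W_0^\perp$ along $W$.

**Proposition 2.3** *A common direction has the following properties.*

*(a) $p=\Theta\xi\in W_0^\perp$ and $q=(I-\Theta^T)\xi\in W_0$.*

*(b) The gap of $w+\alpha\Delta w$ is $(1-\alpha)\mu$.*

*(c) $\Theta_{ij}=0$ if $\ell(j)<\ell(i)$, and $|\Theta_{ij}|\le\bar\chi_A\delta_i/\delta_j$ for all $i,j$.*

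**Proof.** Part (a) restates the normal equations of the successive least squares problems. It gives $p^Tq=0$, and (b) follows.

For (c), $\Theta e_j$ is the lexicographic minimizer in $e_j+W$, so it vanishes on layers above $\ell(j)$. An LLS solution is a limit of weighted least squares solutions [6, 13]. Hence the matrix $(\Theta_{ij}\delta_j/\delta_i)$ is a limit of matrices $DA^T(ADA^T)^{-1}A$ and has norm at most $\bar\chi_A$. ∎

### 2.5 The algorithm and two layering rules

We use the framework of [7], in which a layered direction competes with the AS direction.

**Layered predictor-corrector algorithm**

Start from $w\in\mathcal N(2\beta^2)$ with gap $\mu_0>0$.

1. Compute the AS direction and the AS bipartition $(B,N)$.
2. Compute a layered direction by Rule C($L$) or Rule S below.
3. Among the admissible steps along these directions, take one with the smallest gap $\mu^+$.
4. If $\mu^+=0$, stop with an optimal solution. Otherwise take a corrector step and return to 1.

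**Rule C($L$): a common partition with at most $L$ layers**

1. Sort the indices by increasing $\delta_i$. The maximal runs of indices from $B$, or from $N$, are called *$B$-blocks* and *$N$-blocks*.
2. Scan the columns of $A$ in this order, keeping each one that is independent of its predecessors. This gives a basis $G$.
3. Move the $B$-blocks contained in $G$ to the front, and the $N$-blocks disjoint from $G$ to the back.
4. Cut the sequence wherever a $B$-block is immediately followed by an $N$-block.
5. If this gives at most $L$ layers, return their common direction. Otherwise return the AS direction.

The second rule needs a definition. Let $Q$ be an orthogonal projection matrix and $I$ an index set. For $S\subseteq I$ and $\lambda>0$ put

$$V_\lambda(S)=\lambda^{-|S|}\det Q_{SS},\qquad V_\lambda(\emptyset)=1 .$$

A *neighbor* of $S$ is a subset of $I$ obtained by adding, deleting or exchanging one index. We call $S$ *$\lambda$-stable* if $V_\lambda(S)>0$ and $V_\lambda(S')<2V_\lambda(S)$ for every neighbor $S'$. This is the local maximum volume idea of strong rank-revealing factorizations [4]. We need it for all thresholds $\lambda$ at once.

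**Lemma 2.1** *In $O(n^3\log n)$ arithmetic operations one can compute a list $\mathcal L(Q,I)$ of $O(n\log n)$ sets $S\subseteq I$ with $Q_{SS}$ nonsingular. It contains $\emptyset$, a $\lambda$-stable set for every $\lambda>0$, and a set with $|S|=\operatorname{rank}Q_{II}$.*

The proof is in the Appendix. If $P_{SS}$ is nonsingular, the primal LLS residual for the partition $(S^c,S)$ is

$$p(S)=p^a-P_{\cdot S}P_{SS}^{-1}p^a_S , \tag{5}$$

the shortest vector of $\xi+W$ that vanishes on $S$. Likewise, the dual residual $q(S)$ for $(S,S^c)$ is given by (5) with $I-P$ and $q^a$ in place of $P$ and $p^a$.

**Rule S: split partitions with two layers**

1. Among $S\in\mathcal L(P,N)$ with $\|p(S)-p^a\|\le\beta/4$, choose one minimizing $\|p(S)_N\|$.
2. Among $S'\in\mathcal L(I-P,B)$ with $\|q(S')-q^a\|\le\beta/4$, choose one minimizing $\|q(S')_B\|$.
3. Return the direction with residuals $(p(S),q(S'))$.

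Neither rule uses a condition number. Rule S is invariant under positive column scaling.

### 2.6 Main results

Fix $\theta\in(0,1)$, and let $\mathcal W$ be the wide neighborhood of feasible points with $xs\ge\theta\mu(w)e$. A *common run* is a sequence $w^0,w^1,\dots$ in $\mathcal W$ with $\mu(w^{j+1})=\mu(w^j+\alpha_j\Delta w^j)$. Here $\Delta w^j$ is a common LLS direction at $w^j$, $\alpha_j\ge0$, and the segment from $w^j$ to $w^j+\alpha_j\Delta w^j$ lies in $\mathcal W$. The partitions, the step sizes and the recentering are otherwise arbitrary.

Some restriction on the segment is unavoidable: a partition built from an optimal basis jumps to an optimum in one step. Our lower bounds therefore do not cover termination tests that leave the neighborhood.

**Theorem 2.1** *Let $1\le m<n$ and $\varepsilon\in(0,1/2)$, and consider common runs starting at gap $1/3$. The instances below are $m\times n$ and satisfy A.1 and A.2. The $O(1)$ term depends only on $n$ and $\theta$.*

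*(a) There is an LP with a totally unimodular matrix, the matrix being independent of $\varepsilon$, on which every run using at most $\lceil r/2\rceil$ layers needs at least $\log_2\log(1/\varepsilon)-O(1)$ steps to reach gap zero.*

*(b) If $r\ge2$, there is an LP on which the same lower bound holds for any number of layers.*

*(c) There is an LP on which no run using one layer reaches gap zero.*

The next two theorems count the iterations needed to reach gap at most $\eta\ge0$, with $T=T(\mu_0,\eta)$.

**Theorem 2.2** *With Rule C($\lceil r/2\rceil+1$), the algorithm takes $O(Tn^2\log(\bar\chi_A+n))$ iterations. Under A.3, with Rule C(2), it takes $O(Tn^2\log(n\bar\chi_AK))$ iterations.*

**Theorem 2.3** *With Rule S, the algorithm takes $O(T\log n)$ iterations. Each direction costs $O(n^3\log n)$ arithmetic operations.*

Together with (4), these theorems give the table in Section 1. The bounds in Theorem 2.2 serve to settle the number of layers; they are weaker than the bound of [2] for unrestricted layers.

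**Theorem 2.4** *Under A.3, $T(\mu_0,0)=O(n\log(nK))$ for every $\mu_0$ and every $b$ satisfying A.2. Hence Rule S finds an exact optimal solution in $O(n\log n\log(nK))$ iterations.*

## 3 Lower bounds for common partitions

In this section we prove Theorem 2.1. Constants in $O(\cdot)$ and $\asymp$ depend only on $n$ and $\theta$, and $\asymp$ is used only for positive quantities. We use the names of variables also as their indices.

For $k\ge1$, the *path instance* minimizes $\sum_ju_j$ over nonnegative variables subject to

$$a_j+d_j+u_j=1\quad(1\le j\le k),\qquad v_j-u_j-\varepsilon d_{j+1}=\varepsilon\quad(1\le j<k), \tag{6}$$

with $d_1$ omitted. It has $2k-1$ equations and $4k-2$ variables. The *cycle instance* minimizes $u_1$ over nonnegative variables subject to

$$a_1+d_1+u_1=1,\qquad v_1-u_1-\varepsilon d_1=\varepsilon .$$

For the cycle we read $a_2=a_1$ and $d_2=d_1$.

Either instance may be padded with cost-free variables fixed at $1$ by new equations, and with zero columns of cost $1$. Assumptions A.1 and A.2 hold, since the unpadded primal region is bounded and has a positive point. The optimal value is $0$. In this section, $B$ is the set of the $a_j,d_j$, and $N$ is the set of the $u_j,v_j$.

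**Lemma 3.1** *If $w\in\mathcal W$ has gap $\mu\in[\varepsilon,1/3]$, then $x_i\asymp1$ and $s_i\asymp\mu$ on $B$, while $x_i\asymp\mu$ and $s_i\asymp1$ on $N$.*

**Proof.** We have $a_j,d_j\le1$, $u_j\le c^Tx\le n\mu$ and $v_j\le(n+2)\mu$.

Let $x'$ be the feasible point with $u_j=\mu$, $d_j=1/3$ and value $0$ on zero columns. Then $x'\ge1/3$ on $B$ and $x'\ge\mu$ on $N$. Also $s^Tx'=c^Tx'-b^Ty\le2n\mu$. Thus $x_i\ge\theta\mu/s_i\ge\theta x_i'/(2n)$. The claims on $s$ follow from $x_is_i\asymp\mu$. ∎

**Lemma 3.2** *There is $\rho=\rho(n,\theta)\in(0,1)$ with the following property. Let $w\in\mathcal W$ have gap $\mu\le1/3$, with $\rho\mu^2\ge\varepsilon$. Suppose that a segment in $\mathcal W$ along a common direction leads from $w$ to gap $\rho\mu^2$. Then*

$$\ell(a_j)<\ell(u_j)\ \text{ for all } j,\qquad \ell(u_j)\le\ell(a_{j+1})\ \text{ whenever } v_j \text{ exists}.$$

**Proof.** Let $w^+$ be the endpoint and put $t=\rho\mu$. By Proposition 2.3(b), the full step is $\hat w=w+\Delta w=(w^+-tw)/(1-t)$. Apply Lemma 3.1 to $w$ and $w^+$. For small $\rho$, with constants independent of $\rho$, we obtain $\hat x_B,\hat s_N\asymp1$ and $\hat x_N,\hat s_B=O(t\mu)$ componentwise. Put $f=s\hat x/x$ and $g=x\hat s/s$. Then

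$$f_i\asymp\mu,\ \ g_i=O(\rho\mu)\quad(i\in B),\qquad g_i\asymp\mu,\ \ f_i=O(\rho\mu)\quad(i\in N). \tag{7}$$

For a nonzero vector $h$, let $\operatorname{top}(h)$ and $\operatorname{bot}(h)$ be the parts of its support in the highest and the lowest layer that the support meets. Proposition 2.3(a) gives

$$\sum_{i\in\operatorname{top}(h)}f_ih_i=0\quad(h\in\ker A),\qquad \sum_{i\in\operatorname{bot}(h)}g_ih_i=0\quad(h\in\operatorname{Im}A^T). \tag{8}$$

Note that $\varepsilon\le\rho$. We choose $\rho$ so small that, in the sums below, a single term of order $\mu$ cannot be cancelled by the terms that are $O(\rho\mu)$.

Suppose $v_j$ exists, and abbreviate $a_j,u_j,v_j,a_{j+1},d_{j+1}$ to $a,u,v,a',d'$. The vectors

$$h^1=e_u+e_v-e_a,\qquad h^2=e_{d'}-e_{a'}+\varepsilon e_v,\qquad h^3=e_{d'}-e_{a'}-\varepsilon e_u+\varepsilon e_a$$

lie in $\ker A$, and $h^4=e_v-e_u-\varepsilon e_{d'}$ is a row of $A$.

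First, (7) and (8) show that $a\notin\operatorname{top}(h^1)$. Hence

$$\ell(a)<\max\{\ell(u),\ell(v)\}. \tag{9}$$

Next, suppose that neither $\operatorname{top}(h^2)$ nor $\operatorname{top}(h^3)$ meets $\{a',d'\}$. Then $\operatorname{top}(h^2)=\{v\}$, so $\hat x_v=0$. Also $\operatorname{top}(h^3)\subseteq\{u,a\}$. Dividing its sum in (8) by $\varepsilon$ shows that it cannot contain $a$, so $\hat x_u=0$. The equation containing $v$ now forces $\hat x_{d'}=-1$, which contradicts $\hat x_B>0$.

Thus one of these two top sets meets $\{a',d'\}$. By (7) and (8) it contains both indices. Therefore

$$\ell(a')=\ell(d')\ge\min\{\ell(u),\ell(v)\}. \tag{10}$$

It follows that $\operatorname{bot}(h^4)$ meets $\{u,v\}$, and by (7) and (8) it contains both. So $\ell(u)=\ell(v)$, and (9) and (10) give $\ell(a)<\ell(u)\le\ell(a')$.

For $j=k$ in the path instance, the argument for (9) applies to the kernel vector $e_{u_k}-e_{a_k}$. ∎

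**Proof of Theorem 2.1.** In the path instance, the conclusion of Lemma 3.2 implies

$$\ell(a_1)<\dots<\ell(a_k)<\ell(u_k),$$

which requires $k+1$ layers. In the cycle instance it implies $\ell(a_1)<\ell(a_1)$, which is impossible.

Consider a run with at most $k$ layers on the path, or any run on the cycle. Its gaps $\mu_j$ satisfy $\mu_{j+1}>\rho\mu_j^2$ whenever $\rho\mu_j^2\ge\varepsilon$, because a longer step could be truncated at gap $\rho\mu_j^2$. By induction, $\rho\mu_j\ge(\rho/3)^{2^j}$ as long as $(\rho/3)^{2^j}\ge\varepsilon$. This gives the stated number of steps, and padding the cycle proves (b).

For (a), take $k=\lceil r/2\rceil$. Since $2k-1\le r$, the path can be padded to size $m\times n$. Multiply each variable with subscript $j$ by $\varepsilon^j$. The equations (6) become

$$a_j+d_j+u_j=\varepsilon^j,\qquad v_j-u_j-d_{j+1}=\varepsilon^{j+1}.$$

This matrix does not depend on $\varepsilon$. Each column has at most one $+1$, at most one $-1$ and no other nonzero entry, so the matrix is totally unimodular. Scaling preserves $\mathcal W$ and the direction of each partition, which proves (a).

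For (c), take $k=1$. This instance does not involve $\varepsilon$, so the lower bound holds for every $\varepsilon$. ∎

## 4 Flat intervals of the central path

This section gives a 2-norm form of the polarization idea of [1]. The comparison with segments in the 2-norm neighborhood follows the viewpoint of [3]. We prove the estimates that we use.

### 4.1 From segments to flat intervals

For a bipartition $(B,N)$ write $z=(x_B,s_N)$, and let $\Phi(\nu)=\sum_i\log z_i(\nu)$ on the central path.

**Lemma 4.1** *For $0<\nu<\mu$, put $\tau=\nu/\mu$ and $a=z(\nu)/z(\mu)$. Then*
$$\Psi(a)+\tau\Psi(1/a)=(1-\tau)\big(\Phi(\mu)-\Phi(\nu)\big).$$
*In particular, $\Phi$ is nondecreasing.*

**Proof.** Orthogonality gives $x(\nu)^Ts(\mu)+x(\mu)^Ts(\nu)=n(\mu+\nu)$, that is, $\sum_i(a_i+\tau/a_i)=n(1+\tau)$. Substitute this into the definition of $\Psi$. ∎

Define $\Phi(0)\ge-\infty$ as a limit. An interval $[\nu,\nu']$ is *flat* for $(B,N)$ if $\Phi(\nu')-\Phi(\nu)\le\beta^4$. Lemma 4.1 and (3) then give

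$$\|\log(z(\nu_1)/z(\nu_2))\|\le\sqrt3\,\beta^2\qquad(\nu_1,\nu_2\in[\nu,\nu']). \tag{11}$$

We call $[\nu,\nu']$ *short* if $0<\nu\le\nu'\le100n\nu$.

**Lemma 4.2** *The range of a segment in $\mathcal N(1/2)$, if not $\{0\}$, is the union of one short interval and $O(1)$ flat intervals.*

**Proof.** Let the endpoints $w',w''$ have gaps $\mu'\ge\mu''$. We may assume $\mu'>100n\mu''$. At the point $0.1w'+0.9w''$ we have

$$0.01x_i's_i'+0.09(x_i's_i''+x_i''s_i')+0.81x_i''s_i''\ge\mu'/20 .$$

Since $x_i's_i'\le1.5\mu'$ and $x_i''s_i''\le0.015\mu'$, this gives $x_i's_i''+x_i''s_i'\ge\mu'/4$. Hence $x_i''/x_i'+s_i''/s_i'\ge1/6$, and we can choose $(B,N)$ with $z''\ge z'/12$.

The interval $[\mu'/n,\mu']$ is short. A point of the segment with gap $\nu\le\mu'/n$ puts weight at most $1/n$ on $w'$. It therefore has $z_i/z_i''\in[1-1/n,1+11/n]$. By Proposition 2.1,

$$\|\log(z(\nu)/z'')\|=O(1)\qquad(\mu''<\nu\le\mu'/n). \tag{12}$$

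Apply Lemma 4.1 with $\mu=\mu'/n$ and let $\nu\downarrow\mu''$. The left side is $O(1)$ by (12), and eventually $\tau\le1/2$. So $\Phi(\mu'/n)-\Phi(\mu'')=O(1)$. As $\Phi$ is continuous and nondecreasing, $[\mu'',\mu'/n]$ splits into $O(1)$ flat intervals. ∎

### 4.2 Predictor steps

We say that an iterate lies in an interval if its gap does. The next lemma holds for either rule, because it uses only the AS direction.

**Lemma 4.3** *If $\nu>0$ and $[\nu,\nu']$ is contained in the range of a segment in $\mathcal N(1/2)$, then $O(1+\log(\nu'/\nu))$ iterates lie in $[\nu,\nu']$.*

**Proof.** It suffices to treat $\nu<\nu'\le2\nu$. Let $w$ be an iterate with gap $\mu\in[\nu,\nu']$, and let $\tilde w$ be the point of the segment with the same gap. Let $d$ be the displacement along the segment from gap $\nu'$ to gap $\nu$, and put $\rho=(\nu'-\nu)/\mu\le1$.

The vector polynomial

$$\sigma\mapsto(\tilde x+\sigma d_x)(\tilde s+\sigma d_s)/\mu-(1-\sigma\rho)e$$

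is quadratic and has norm at most $1$ on an interval of length one containing $0$. So its coefficients have norm $O(1)$. With $\tilde u=\tilde sd_x/\mu$ and $\tilde v=\tilde xd_s/\mu$, this says

$$\|\tilde u+\tilde v+\rho e\|=O(1),\qquad\|d_xd_s\|/\mu=O(1).$$

Thus each $\tilde u_i+\tilde v_i$ and each $\tilde u_i\tilde v_i$ is bounded, and $\|\tilde u\|_\infty,\|\tilde v\|_\infty=O(1)$.

Now put

$$u=\frac{\delta d_x}{\sqrt\mu}=\frac{\tilde us}{\tilde s\xi}\in W,\qquad v=\frac{\delta^{-1}d_s}{\sqrt\mu}=\frac{\tilde vx}{\tilde x\xi}\in W^\perp .$$

Proposition 2.1 gives $\|u-\tilde u\|,\|v-\tilde v\|=O(1)$, so $\|u+v+\rho\xi\|=O(1)$. Projecting onto $W$ and $W^\perp$, we get $\|u+\rho q^a\|,\|v+\rho p^a\|=O(1)$. Since $u,v$ have bounded entries and $uv=d_xd_s/\mu$, it follows that $\rho^2\|p^aq^a\|=O(1)$.

By Proposition 2.2, an AS step of size $\Omega(\rho)$ is admissible. Each iteration therefore reduces the gap by $\Omega(\nu'-\nu)$. ∎

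**Lemma 4.4** *Let $[\nu,\nu']$ be flat for $(B,N)$. Let $w\in\mathcal N(2\beta^2)$ have gap $\mu\in(\nu,\nu']$, with $\tau=\nu/\mu\le\beta^2/\sqrt n$. Let $p^*,q^*$ be the residuals of $w(\nu)-w$. Then:*

*(a) $\|p_N^*\|,\|q_B^*\|\le1.1\sqrt n\,\tau$ and $\|p^*-p^a\|,\|q^*-q^a\|\le\beta/8$.*

*(b) The entries of $p^a_B,q^a_N$ lie in $[0.9,1.1]$, and those of $p_N^a,q_B^a$ in $[-0.1,0.1]$. Hence $(B,N)$ is the AS bipartition.*

*(c) If the layered direction satisfies $\|p-p^a\|,\|q-q^a\|\le\beta/4$, then $\mu^+=O(\|p_N\|+\|q_B\|)\,\mu$.*

**Proof.** Put $a=z(\nu)/z$. By (11) and Proposition 2.1, $\|a-e\|\le5.3\beta^2$. We have

$$(p_B^*,q_N^*)=\xi a,\qquad (q_B^*,p_N^*)=\tau/(\xi a).$$

This gives the first bounds in (a), and also $\|p^*+q^*-\xi\|\le7\beta^2\le\beta/8$. The last vector is the orthogonal sum of $p^*-p^a$ and $q^*-q^a$. This proves (a) and (b).

In (c), $\|p+q-\xi\|\le\beta/2$ and $\|pq\|\le2(\|p_N\|+\|q_B\|)$, so Proposition 2.2 applies. ∎

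### 4.3 An objective-function-free bound

**Lemma 4.5** *Assume A.3. For each $i$, the half-line $(0,\infty)$ splits into three consecutive, possibly empty, intervals. On each outer one, $x_i(\mu)$ varies by a factor at most $4n$. On the middle one, $s_{\min}/(2n)\le s_i(\mu)\le2s_{\max}$. The middle one is nonempty if both outer ones are.*

**Proof.** Let $F(t)$ be the maximum of $s_i$ over dual feasible points with objective value within $t$ of the optimum. By [1, Lemmas 1.2 and 1.5], $F$ is finite, concave, nondecreasing and piecewise linear, and

$$F(n\mu)/(2n)\le s_i(\mu)\le F(n\mu).$$

The extreme points of its hypograph are images of dual vertices. Hence $F(0)\in\{0\}\cup[s_{\min},s_{\max}]$, and its values at breakpoints $t>0$ lie in $[s_{\min},s_{\max}]$.

Define the three intervals by $F(n\mu)<s_{\min}$, by $s_{\min}\le F(n\mu)\le2s_{\max}$, and by $F(n\mu)>2s_{\max}$. On the first, $F(t)/t$ is constant. On the third, $F$ is affine with intercept in $[0,s_{\max}]$, so $F(t)/t$ varies by a factor at most $2$. The claims follow from $x_i(\mu)=\mu/s_i(\mu)$ and the continuity of $F$. ∎

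**Proof of Theorem 2.4.** Cut $[0,\mu_0]$ at the at most $2n$ endpoints from Lemma 4.5. On each piece, put $i$ in $N$ if the interior of the piece lies in the middle interval of $i$, and in $B$ otherwise.

Add the increments of the corresponding functions $\Phi$ over all pieces. The contribution of each $i$ telescopes within its three intervals, so the total is at most $3n\log(4nK)$. Hence $[0,\mu_0]$ is a union of $O(n\log(nK))$ flat intervals.

It remains to cover a flat interval $[\nu,\nu']$ by one segment. Put $a=z(\nu)/z(\nu')$ and $\tau=\nu/\nu'$. The point $\lambda w(\nu')+(1-\lambda)w(\nu)$ has gap $\mu\ge\lambda\nu'$, and

$$xs-\mu e=-\lambda(1-\lambda)\nu'(a-e)(\tau/a-e).$$

By (11), it lies in $\mathcal N(1/2)$. This bounds $T$. The iteration bound follows from Theorem 2.3, whose proof below does not use the present theorem. ∎

The factor $n$ is necessary. Take the cube $0\le y\le e$, for which $n=2m$ and $K=1$, and let $b_j=M^j$ with $M$ large. On the central path, the slack $1-y_j$ is within a constant factor of $\min\{1,\mu/M^j\}$. By (12), no range of a segment in $\mathcal N(1/2)$ contains $[M^{j-1/2},M^{j+1/2}]$ for any $1\le j\le m$. Thus $T(M^{m+1/2},0)\ge m/2$.

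## 5 Convergence analysis

### 5.1 Split partitions

**Lemma 5.1** *In the situation of Lemma 4.4, Rule S gives $\mu^+=O(n^{3/2}\nu)$.*

**Proof.** Put $\gamma=\|p_N^*\|$ and $u=p^*-p^a\in W$, so that $\|u\|\le\beta/8$. For $S\in\mathcal L(P,N)$ let

$$M=P_{\cdot S}P_{SS}^{-1},\qquad\Pi=MP_{S\cdot}.$$

Both $\Pi$ and $P-\Pi$ are orthogonal projections. Since $Mu_S=\Pi u$, formula (5) gives

$$p(S)-p^a=\Pi u-Mp_S^*,\qquad p(S)=p^*-(P-\Pi)u-Mp_S^* . \tag{13}$$

Row $i$ of $P-\Pi$ has squared norm $d_i=(P-\Pi)_{ii}$. This is zero for $i\in S$. For $i\in N\setminus S$, it is the factor by which $\det P_{SS}$ changes when $i$ is added.

Suppose $\gamma>0$, and take a $\lambda$-stable $S$ in the list, with $\lambda=128n\gamma^2/\beta^2$. For $i\in N\setminus S$ and $j\in S$, deleting $j$ multiplies the determinant by $(P_{SS}^{-1})_{jj}$. Exchanging $j$ for $i$ multiplies it by $M_{ij}^2+d_i(P_{SS}^{-1})_{jj}$. Stability therefore gives

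$$d_i<2\lambda,\qquad(P_{SS}^{-1})_{jj}<2/\lambda,\qquad M_{ij}^2<2 .$$

Hence $\|M\|^2=\|P_{SS}^{-1}\|\le2n/\lambda$ and $\|M_{N\cdot}\|\le\sqrt2\,n$. By (13),

$$\|p(S)-p^a\|\le\frac\beta8+\gamma\sqrt{\frac{2n}\lambda}=\frac\beta4,\qquad \|p(S)_N\|\le\gamma+\frac\beta8\sqrt{2n\lambda}+\sqrt2\,n\gamma\le5n\gamma .$$

If $\gamma=0$, take $S$ in the list with $|S|=\operatorname{rank}P_{NN}$. Then $d_i=0$ on $N$, and (13) gives the same two bounds.

Thus the residual chosen by Rule S has $\|p_N\|\le5n\gamma=O(n^{3/2}\tau)$. By symmetry, $\|q_B\|=O(n^{3/2}\tau)$. Lemma 4.4(c) completes the proof. ∎

**Proof of Theorem 2.3.** By Lemma 4.2, $[\eta,\mu_0]$ is covered by $O(T)$ short or flat intervals, each contained in the range of a segment. A short one contains $O(\log n)$ iterates by Lemma 4.3.

Consider the first iterate in a flat interval $[\nu,\nu']$. Either its gap is at most $\sqrt n\,\nu/\beta^2$, or Lemma 5.1 shows that the next gap is $O(n^{3/2}\nu)$. If $\nu=0$, the algorithm stops. Otherwise Lemma 4.3 shows that $O(\log n)$ further iterates lie in the interval. The operation count is proved in the Appendix. ∎

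### 5.2 Common partitions

Put $g=8n^{3/2}\bar\chi_A/\beta$.

**Lemma 5.2** *In the situation of Lemma 4.4, suppose that $\delta_i/\delta_j\notin(1/g,g)$ for all $i\in N$ and $j\in B$. Let $\kappa$ be the largest of these ratios below $1$, or $0$ if there is none. Then steps 1–4 of Rule C give at most $\lceil r/2\rceil+1$ layers. If their direction is returned, then*
$$\mu^+=O(\sqrt n\,\nu+n^{3/2}\bar\chi_A\kappa\mu).$$

**Proof.** Let $H$ be the matrix with rows indexed by $G$ and entries $H_{ij}=(A_G^{-1}A)_{ij}\,\delta_i/\delta_j$. Then $\ker H=W$, and the columns in $G$ form an identity matrix. By the choice of $G$, if $j\notin G$ and $H_{ij}\ne0$, then $i$ precedes $j$ in the sorted order. Consequently

$$|H_{ij}|\le\bar\chi_A/g\quad\text{whenever $i$ and $j$ lie in different blocks}. \tag{14}$$

*The number of layers.* For $j\notin G$, the relation $p^a\in W^\perp$ gives $p_j^a=\sum_{i\in G}H_{ij}p_i^a$. If $j$ belonged to a $B$-block disjoint from $G$, then (14) would contradict Lemma 4.4(b). So every $B$-block meets $G$. Similarly, $q_i^a=-\sum_{j\notin G}H_{ij}q_j^a$ for $i\in G$ shows that every $N$-block meets $G^c$.

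Each unmoved block therefore meets both $G$ and $G^c$. Let there be $h$ such blocks. Let $f,f'\in\{0,1\}$ indicate whether any blocks were moved to the front and to the back. Then $h+f\le m$ and $h+f'\le n-m$, so $h+f+f'\le r+1$.

Regard the front group and the back group as single blocks. Different cuts use disjoint pairs of blocks, so there are at most $\lfloor(r+1)/2\rfloor=\lceil r/2\rceil$ cuts.

*Closeness to the AS direction.* No index of $G$ is moved to the back, and no index of $G^c$ is moved to the front. Thus $H_{ij}\ne0$ implies $\ell(i)\le\ell(j)$.

Write $H=H_0+H_1$, where $H_0$ keeps the entries with $\ell(i)=\ell(j)$. Since $H$ is block triangular and contains the identity, $W_0=\ker H_0$. By (14), $\|H_1\|\le\epsilon:=n\bar\chi_A/g$.

Every $v\in W_0^\perp$ equals $H_0^Ty$ for some $y$ with $\|y\|\le\|v\|$. So $\|Pv\|=\|PH_1^Ty\|\le\epsilon\|v\|$. Since $\Theta=(I-P)+P\Theta$, we get $\|\Theta\|\le2$ and $\|\Theta-(I-P)\|\le2\epsilon$. By Proposition 2.3(a),

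$$\|p-p^a\|,\ \|q-q^a\|\le2\epsilon\sqrt n=\beta/4 .$$

*The residuals.* Let $i\in N$ and $j\in B$. If $\delta_j<\delta_i$, then $j$ still precedes $i$ after the moves, and a cut separates them. So $\Theta_{ij}=0$ by Proposition 2.3(c). Otherwise, the same proposition gives $|\Theta_{ij}|\le\bar\chi_A\kappa$. Hence $\|\Theta_{NB}\|\le n\bar\chi_A\kappa$.

Since $p^*-\xi\in W$ and $q^*-\xi\in W^\perp$, we have $p=\Theta p^*$ and $q=(I-\Theta^T)q^*$. Therefore

$$\|p_N\|+\|q_B\|=O\big(\|p_N^*\|+\|q_B^*\|+\sqrt n\,\|\Theta_{NB}\|\big).$$

Lemma 4.4(a) and (c) now give the claim. ∎

**Proof of Theorem 2.2.** As before, it suffices to count the iterates in a flat interval $[\nu,\nu']$ contained in the range of a segment. Let $R=Cn^{3/2}\bar\chi_A$, where $C$ is a large absolute constant.

For $i\in N$ and $j\in B$ put $\mu_{ij}=s_i(\nu')x_j(\nu')$. By (11) and Proposition 2.1, every iterate in the interval satisfies

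$$\frac{\delta_i}{\delta_j}=\frac{s_ix_j}{\mu\xi_i\xi_j}\in\Big[\frac{\mu_{ij}}{2\mu},\frac{2\mu_{ij}}\mu\Big]. \tag{15}$$

Call $\nu$ and the $\mu_{ij}$ *critical values*. There are at most $n^2$ of them. An iterate in the interval is *regular* if its gap lies outside $[t/R,tR]$ for every critical value $t$. By Lemma 4.3, $O(n^2\log R)$ iterates are not regular.

By (15), a regular iterate satisfies the hypotheses of Lemmas 4.4 and 5.2. Let $t$ be the largest critical value below its gap. Then $\nu\le t$ and $\kappa\mu\le2t$, so Lemma 5.2 gives $\mu^+\le Rt$. If $t=0$, the algorithm stops. Otherwise, every later regular iterate has gap below $t$. Hence there are at most $n^2$ regular iterates, and the first assertion follows.

For Rule C(2), repeat the argument with $R=Cn^{3/2}\bar\chi_AK$. We need only show that the partition at a regular iterate has at most two layers.

If a regular iterate exists, then $\nu'>R\nu$. For $i\in N$, (11) shows that $x_i(\mu)=\mu/s_i(\mu)$ varies by a factor greater than $4n$ on $(\nu,\nu']$. So this interval meets the middle interval of $i$ in Lemma 4.5. It follows that the iterate satisfies

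$$s_{\min}/(4n)\le s_i\le4s_{\max}\qquad(i\in N).$$

Thus $\delta_i/\delta_{i'}\le17nK<R/2$ for $i,i'\in N$. By (15) and regularity, no index of $B$ lies between two indices of $N$ in the sorted order. There is at most one $N$-block, and hence at most one cut. ∎

## 6 Conclusion

For LLS methods whose predictor segments stay near the central path, a common partition needs exactly two layers for an objective-function-free bound and exactly $\lceil r/2\rceil+1$ for a bound depending only on $A$. For $r\ge2$, it cannot give a bound depending only on $n$. Two split layers give all three kinds of bound, including one that is objective-function-free and nearly linear in $n$. We do not know whether some rule for split layers can remove the factor $\log n$ from Theorem 2.3.

## A The proof of Lemma 2.1

For $i\in I\setminus S$, let $d_i=Q_{ii}-Q_{iS}Q_{SS}^{-1}Q_{Si}$. Start with $S=\emptyset$ and $\lambda=1$, and repeat the following steps.

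1. While some neighbor $S'$ has $V_\lambda(S')\ge2V_\lambda(S)$, move to it.
2. Record $S$, and let $d=\max_{i\in I\setminus S}d_i$, with $d=0$ if $S=I$.
3. If $d=0$, stop. Otherwise set $\lambda=d/2$ and return to 1.

Since $Q_{ii}\le1$, the empty set is recorded first and is stable for all thresholds at least $1$. A set recorded at $\lambda$ is stable for every threshold in $(d/2,\lambda]$, because lowering the threshold favors only additions. At $d/2$ a move becomes available. When the procedure stops, $|S|=\operatorname{rank}Q_{II}$. It remains to count the moves.

Let $\sigma_j\le1$ be the eigenvalues of $Q_{II}$, and put

$$\Gamma=\sum_j\log\max\{1,\sigma_j/\lambda\}-\log V_\lambda(S).$$

Initially $\Gamma=0$, and eigenvalue interlacing gives $\Gamma\ge0$ throughout. Each move decreases $\Gamma$ by at least $\log2$.

Regard each decrease of $\lambda$ as continuous. During it, the derivative of $\Gamma$ with respect to $\log(1/\lambda)$ is $\#\{j:\sigma_j>\lambda\}-|S|$. The matrix $Q_{II}$ is the sum of a matrix of rank $|S|$ and a positive semidefinite matrix of trace $\sum_id_i\le2n\lambda$. So at most $|S|$ eigenvalues exceed $2n\lambda$, and the derivative is at most

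$$\#\{j:\lambda<\sigma_j\le2n\lambda\}.$$

Each eigenvalue contributes at most $\log(2n)$ to the integral. Hence there are at most $n\log_2(2n)$ moves.

The matrices $Q_{SS}^{-1}$ and $Q_{\cdot S}Q_{SS}^{-1}$ and the numbers $d_i$ can be updated in $O(n^2)$ operations per move, treating an exchange as a deletion followed by an addition. They give all the determinant ratios, as in the proof of Lemma 5.1, and also the vector (5). This proves the lemma and the operation count in Theorem 2.3. ∎

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh: Interior point methods are not worse than simplex. *SIAM Journal on Computing*, Vol. 54 (2025), pp. FOCS22-178–FOCS22-264. Numbering follows arXiv:2206.08810.

[2] D. Dadush, S. Huiberts, B. Natura and L. A. Végh: A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Mathematical Programming*, Vol. 204 (2024). arXiv:1912.06252.

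[3] D. Dadush, H. Ma, B. Natura and L. A. Végh: Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following (2026). https://homepages.cwi.nl/~dadush/papers/trust-region.pdf

[4] M. Gu and S. C. Eisenstat: Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, Vol. 17 (1996), pp. 848–869.

[5] T. Kitahara and S. Mizuno: A bound for the number of different basic solutions generated by the simplex method. *Mathematical Programming*, Vol. 137 (2013), pp. 579–586.

[6] T. Kitahara and T. Tsuchiya: Proximity of weighted and layered least squares solutions. *SIAM Journal on Matrix Analysis and Applications*, Vol. 31 (2009), pp. 1172–1186.

[7] T. Kitahara and T. Tsuchiya: A simple variant of the Mizuno-Todd-Ye predictor-corrector algorithm and its objective-function-free complexity. Manuscript, April 2011 (the version discussed here); *SIAM Journal on Optimization*, Vol. 23 (2013).

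[8] G. Lan, R. D. C. Monteiro and T. Tsuchiya: A polynomial predictor-corrector trust-region algorithm for linear programming. *SIAM Journal on Optimization*, Vol. 19 (2009), pp. 1918–1946.

[9] N. Megiddo, S. Mizuno and T. Tsuchiya: A modified layered-step interior-point algorithm for linear programming. *Mathematical Programming*, Vol. 82 (1998), pp. 339–355.

[10] S. Mizuno, M. J. Todd and Y. Ye: On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, Vol. 18 (1993), pp. 964–981.

[11] R. D. C. Monteiro and T. Tsuchiya: A variant of the Vavasis-Ye layered-step interior-point algorithm for linear programming. *SIAM Journal on Optimization*, Vol. 13 (2003), pp. 1054–1079.

[12] R. D. C. Monteiro and T. Tsuchiya: A new iteration-complexity bound for the MTY predictor-corrector algorithm. *SIAM Journal on Optimization*, Vol. 15 (2004), pp. 319–347.

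[13] S. A. Vavasis and Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, Vol. 74 (1996), pp. 79–120.
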